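# Boolean Games: Decoupling Agents Under Taxation Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Adiga, Kraus, Maksimov and Ravi showed that taxation queries can reveal the goals of the agents in a Boolean game. Their main theorem concerns queries in which no two uninhibited agents have a common goal variable. It states that an equilibrium exists, that the same agents achieve their goals in all equilibria, and that any equilibrium reveals the value of each uninhibited agent's goal at the cheapest assignment. (Inhibited agents count as not achieving their goals.) We give a short, self-contained proof for all taxation schemes in which the two values of each variable are taxed differently. After one round of deleting dominated actions, each agent's payoff depends only on its own action, and all three statements follow at once.

## 1 Introduction

An agent in a Boolean game sets some Boolean variables in the hope of satisfying a propositional formula, called its goal. Adiga *et al.* [2020a] ask how an outside party, the PRINCIPAL, can learn these goals. The PRINCIPAL inhibits some agents, taxes the values of the variables, and observes a pure Nash equilibrium (NE). In general, such a query may have no NE, or several. Their Theorem 1, on which their inference algorithms rest, shows that neither possibility obstructs inference when the goals of the uninhibited agents use pairwise disjoint sets of variables.

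Their argument is organized around the equilibria. A lemma, with separate cases for inhibited and uninhibited agents, fixes some of the variables in any NE. For existence, a candidate assignment is built in stages and must then be verified. The other two parts of the theorem remain to be proved after that.

We simplify the game instead. An agent never gains by paying for a variable that its goal does not mention. Once such actions are removed, the agents no longer interact, and each one maximizes a function of its own action. The three parts of the theorem then say that this maximum is attained, that it has a single value, and that this value answers the PRINCIPAL's question.

### 1.1 Summary of Results

**One argument for all three parts.** We prove Theorem 1 of Adiga *et al.* [2020a] directly from the definitions (Section 3). The proof needs no preliminary lemma and no candidate equilibrium, and it treats inhibited and uninhibited agents alike. It covers every unambiguous taxation scheme, a generality that those authors also assert.

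**The exact hypothesis.** The same proof allows two uninhibited agents to share a goal variable, provided that neither controls it. If one of them does control it, then for some goals and taxes the response fails to determine a goal's value at the cheapest assignment (Section 3).

### 1.2 Related Work

Boolean games are due to Harrenstein *et al.* [2001], and the taxation model to Wooldridge *et al.* [2013]. Bonzon *et al.* [2006] characterize equilibria and dominated strategies in games without costs. Bonzon *et al.* [2007] study the equilibria of such games through the dependencies between players. Deleting strictly dominated actions is a textbook technique (see, e.g., [Osborne and Rubinstein, 1994]), and we justify the one instance of it that we use.

The closest work is that of Adiga *et al.* [2020a], to whom the theorem belongs. Our first step is a dominance version of the observation in their Lemma 1, and the assignment in their existence argument is one of the equilibria that we describe. Our contribution is to apply this observation to the whole game at the outset, so that a single identity gives all three parts. Their conference paper sketches Part 1 and defers the details to a technical report [Adiga *et al.*, 2020b]. We have not seen that report and know of no other proof, so our comparisons refer to the conference paper.

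## 2 Definitions and Preliminaries

**Games and queries.** The agents form a set $V=\{1,\dots,n\}$. A finite set $\Phi$ of Boolean variables is partitioned into possibly empty sets $\Phi_1,\dots,\Phi_n$. Agent $i$ controls $\Phi_i$ and has a goal $\gamma_i$, whose set of variables is $\Gamma_i\subseteq\Phi$. The **goal overlap graph** joins distinct agents $i$ and $j$ when $\Gamma_i\cap\Gamma_j\neq\emptyset$.

A **taxation query** specifies the set $W\subseteq V$ of uninhibited agents and a tax $\tau(x=b)$ for each $x\in\Phi$ and $b\in\{0,1\}$. Each agent pays the taxes on the variables it controls. The scheme $\tau$ is **unambiguous** if $\tau(x=0)\neq\tau(x=1)$ for every $x$. The **$\{0,1\}$-taxation schemes** are the special case in which these two taxes are always 0 and 1, in some order.

**Behavior and responses.** An uninhibited agent seeks first to satisfy its goal and second to minimize its tax. An inhibited agent is barred from achieving its goal and gives each of its variables the cheaper value. An **NE** is an assignment in which every agent's choice is optimal in this sense, given the other choices. The **response** to a query consists of an arbitrary NE, if there is one, and the list of uninhibited agents who achieve their goals in it.

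**Example 1.** Let agent 1 control $x$ and $y$, with $\gamma_1=x\vee y$. Let agent 2 control nothing, with $\gamma_2=x$. Inhibit only agent 2, and charge 1 for each variable set to 1 and nothing otherwise. The equilibria are $(x,y)=(1,0)$ and $(0,1)$, and the formula $\gamma_2$ is true in just one of them. So consistency for all agents requires that inhibited agents count as not achieving their goals. This agrees with the description of inhibition in [Adiga *et al.*, 2020a, Section 1]. □

### 2.1 Additional Definitions

**Assignments as sets.** Fix an unambiguous scheme $\tau$, and let $z$ give every variable its cheaper value. For a $\{0,1\}$-taxation scheme, the restriction of $z$ to $\Gamma_i$ is called the **zero cost assignment** with respect to $\Gamma_i$.

We identify an assignment with the set $S\subseteq\Phi$ of variables on which it differs from $z$. Thus $z$ is the empty set, and the **action** of agent $i$ is $S_i=S\cap\Phi_i$. The agent pays a constant plus
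$$w(S_i)=\sum_{x\in S_i}|\tau(x=1)-\tau(x=0)|,$$
in which every summand is positive. For a $\{0,1\}$-taxation scheme, $w(S_i)=|S_i|$.

**Payoffs.** An inhibited agent behaves exactly like an agent whose goal is the constant 0. We therefore put
$$(f_i,D_i)=\begin{cases}(\gamma_i,\Gamma_i)&\text{if } i\in W,\\ (0,\emptyset)&\text{if } i\notin W.\end{cases}$$
Then $f_i(S)\in\{0,1\}$ records whether agent $i$ achieves its goal, and $f_i(S)=f_i(S\cap D_i)$. Every agent maximizes the payoff
$$u_i(S)=\bigl(f_i(S),\,-w(S_i)\bigr),$$
where pairs are ordered lexicographically.

## 3 Equilibria Under Taxation Queries

**A sufficient condition.** The following is Theorem 1 of Adiga *et al.* [2020a], stated for all unambiguous schemes and with an explicit test in Part 3.

**Theorem 1.** *Suppose that the set $W$ of uninhibited agents is independent in the goal overlap graph and that the taxation scheme is unambiguous.*

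1. **(Existence)** *The game has an NE.*
2. **(Consistency)** *Each agent achieves its goal either in every NE or in none.*
3. **(Ability to evaluate)** *Let $i\in W$ and let $S$ be any NE. The cheapest assignment $z$ satisfies $\gamma_i$ if and only if agent $i$ achieves its goal in $S$ and $S_i=\emptyset$. Hence the response determines $\gamma_i(z)$.*

**Proof.** To *trim* an action $A$ of agent $i$ is to replace it by $A\cap D_i$. Whatever the others do, trimming preserves $f_i$, and it strictly lowers the tax unless $A\subseteq D_i$. So an NE uses only trimmed actions, and a profitable deviation is still profitable after trimming. We may therefore restrict each agent $i$ to subsets of $\Phi_i\cap D_i$ without changing the set of equilibria.

Since $W$ is independent, the sets $D_i$ are pairwise disjoint. Every assignment $S$ of the restricted game thus satisfies $S\cap D_i=S_i$, and so
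$$u_i(S)=\bigl(f_i(S_i),\,-w(S_i)\bigr). \tag{1}$$
The right side depends only on the action of agent $i$. Hence $S$ is an NE exactly when each $S_i$ maximizes (1) over the subsets of $\Phi_i\cap D_i$.

A function on a nonempty finite set attains its maximum, which gives Part 1. Agent $i$ receives that maximum in every NE, which gives Part 2. Finally, no payoff exceeds $(1,0)$, and only the action $\emptyset$ can yield it. So the equilibrium payoff of agent $i$ is $(1,0)$ if and only if $f_i(\emptyset)=1$, which is Part 3. ■

**Querying many agents at once.** Let $W$ be independent, and choose an assignment $g_i$ to $\Gamma_i$ for each $i\in W$. These assignments have disjoint domains, so they extend to a single assignment $z$. Tax the values in $z$ at 0 and the opposite values at 1. By Part 3, one response gives $\gamma_i(g_i)$ for all $i\in W$. This recovers the simultaneous querying lemma of Adiga *et al.* [2020a, Lemma 2].

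**A necessary condition.** The proof uses independence only once, to obtain $S\cap D_i=S_i$. This points to the weakest hypothesis under which the theorem holds.

**Proposition 1.** *Fix $W$ and the sets $\Phi_i$ and $\Gamma_i$ for $i\in V$. The three conclusions of Theorem 1 hold for all goals with these variable sets and all unambiguous schemes if and only if*
$$\Gamma_i\cap\Gamma_j\cap\Phi_j=\emptyset\quad\text{for all distinct } i,j\in W. \tag{2}$$

**Proof.** Under (2), a trimmed action of agent $j$ is disjoint from $D_i$ for every $i\neq j$. So $S\cap D_i=S_i$ in the restricted game, and the proof of Theorem 1 applies.

Conversely, let $x\in\Gamma_i\cap\Gamma_j\cap\Phi_j$ for distinct $i,j\in W$. Take the $\{0,1\}$-taxation scheme in which $z$ is identically 0. Let $\gamma_j$ be equivalent to $x$, and let the goals of all agents other than $i$ and $j$ be unsatisfiable. Consider two games, in which $\gamma_i$ is equivalent to $x$ and to the constant 1, respectively. Conjuncts of the form $y\vee\neg y$ give all these formulas their prescribed variable sets.

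In both games, no agent other than $j$ can affect its own goal, so each such agent chooses $\emptyset$. Agent $j$ chooses $\{x\}$. Thus both games have the unique NE $\{x\}$, in which exactly $i$ and $j$ achieve their goals. The responses coincide, but $\gamma_i(z)$ is 0 in the first game and 1 in the second. So Part 3 fails. ■

## 4 Future Work

Condition (2) allows some agents with overlapping goals to be uninhibited in the same query, although they must then be tested at the same values of their shared variables. It would be interesting to know for which classes of goals this freedom reduces the number of queries needed for inference.

## References

[Adiga *et al.*, 2020a] Abhijin Adiga, Sarit Kraus, Oleg Maksimov, and S. S. Ravi. Boolean games: Inferring agents' goals using taxation queries. In *Proc. IJCAI*, pages 1585–1591, 2020.

[Adiga *et al.*, 2020b] Abhijin Adiga, Sarit Kraus, Oleg Maksimov, and S. S. Ravi. Boolean games: Inferring agents' goals using taxation queries. Technical report, Biocomplexity Institute and Initiative, University of Virginia, 2020.

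[Bonzon *et al.*, 2006] Elise Bonzon, Marie-Christine Lagasquie-Schiex, Jérôme Lang, and Bruno Zanuttini. Boolean games revisited. In *Proc. ECAI*, 2006.

[Bonzon *et al.*, 2007] Elise Bonzon, Marie-Christine Lagasquie-Schiex, and Jérôme Lang. Dependencies between players in Boolean games. In *Proc. ECSQARU*, pages 743–754, 2007.

[Harrenstein *et al.*, 2001] Paul Harrenstein, Wiebe van der Hoek, John-Jules Meyer, and Cees Witteveen. Boolean games. In *Proc. TARK*, pages 287–298, 2001.

[Osborne and Rubinstein, 1994] Martin J. Osborne and Ariel Rubinstein. *A Course in Game Theory*. MIT Press, 1994.

[Wooldridge *et al.*, 2013] Michael Wooldridge, Ulle Endriss, Sarit Kraus, and Jérôme Lang. Incentive engineering for Boolean games. *Artificial Intelligence*, 195:418–439, 2013.
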